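# On Approximating the Conditional Value-at-Risk of a Maximum Cost for Independent Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse safe set is a sublevel set of the optimal Conditional Value-at-Risk (CVaR) of the maximum cost along a trajectory. We ask how accurately it can be computed for a collection of finite Markov decision processes that share no states, controls, or disturbances, when the cost is the largest of their nonnegative costs. The optimal probability of safety of such a collection is a product over its members. We show that its optimal CVaR at level $\alpha$ is hard to approximate. Dynamic programs on the individual subsystems achieve the ratio $1+\alpha$. Under the Exponential Time Hypothesis, this is optimal to first order: for every $\epsilon>0$ and all sufficiently small rational $\alpha$, no polynomial-time algorithm achieves $1+(1-\epsilon)\alpha$. The ratio $1+(\frac12-\epsilon)\alpha$ is PSPACE-hard for all sufficiently small rational $\alpha$. For a universal $c>0$, the ratio $1+c\alpha$ is PSPACE-hard at every rational level, even if all costs lie in $\{0,1,2\}$. In these lower bounds, the number of subsystems, their sizes, and the horizon are part of the input.

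**Index Terms:** Conditional Value-at-Risk, Safety analysis, Markov decision processes, Computational complexity.

## I. Introduction

Safety analysis by dynamic programming (DP) becomes impractical as the state dimension grows. A standard remedy is to analyze small subsystems and combine the results. Under suitable structural conditions, this recovers Hamilton–Jacobi reachable sets exactly [3]. It also recovers the probabilistic safe sets of [4] exactly when the subsystems are independent and each must satisfy its own constraint (Lemma 1).

Chapman, Fauß, and Smith [1] study a criterion that also measures the severity of a violation. Their *risk-averse safe set* is $\mathcal S_\alpha^r:=\{\mathbf x:\mathcal J_\alpha^*(\mathbf x)\le r\}$, where

$$
\mathcal J_\alpha^*(\mathbf x):=\inf_{\pi\in\Pi}\mathrm{CVaR}^\pi_{\alpha,\mathbf x}(Y),\qquad Y:=\max_{0\le t<N}\{c_t(X_t,U_t),c_N(X_N)\}. \tag{1}
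$$

They characterize it by dynamic programs on an augmented state space, and they identify scalability as a limitation. We ask whether independence removes this limitation. *If every subsystem is small enough for DP and the subsystems do not interact, can $\mathcal S_\alpha^r$ be computed to any desired accuracy in polynomial time?* Unless $\mathrm P=\mathrm{PSPACE}$, it cannot.

### A. Relevance of Independent Subsystems

The stormwater cost in [1] is the largest overflow among two connected tanks. The same cost is natural for many separate installations under one operator. Complete independence is a particularly favorable case for decomposition, and a lower bound for it applies to every model class that contains it.

Even in this case, the objective couples the decisions. Once one subsystem is certain to incur the cost $k$, the others can incur $k$ without increasing $Y$. Our reductions show that this coupling, together with the order in which disturbances are revealed and controls are due, encodes hard computations.

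### B. Related Literature

State-space augmentation for the CVaR of a cumulative cost was developed in [5]. For a maximum cost, [2] gives an underapproximation without augmentation and [1] gives the exact solution. Both use the joint state space, whose size is exponential in the number of subsystems. The additive bound in Sec. IV applies a classical bound on expected maxima [6], and our analysis of it uses the increasing convex order [7].

Independent controlled processes are known to be hard to optimize when they share a control constraint [8], or when information is decentralized and the joint reward is general [9]. Here, controls are unconstrained, all states are observed, and the only coupling is a maximum. Several adaptive problems involving maxima of independent random variables do have polynomial-time approximation schemes [10].

Our reductions start from the hardness theorems of Dinur and Manurangsi [11] and of Condon, Feigenbaum, Lund, and Shor [12]. We also use the classical device of many automata reading one string [13], and Brier's scoring rule [14].

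*Contributions.* Our main results are three lower bounds for finite independent subsystems with nonnegative costs, at fixed rational levels $\alpha$. The benchmark is the ratio $1+\alpha$, which Theorem 1 obtains from subsystem dynamic programs.

1. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm improves the coefficient of $\alpha$ in the limit $\alpha\to0$ (Theorem 2).
2. Every coefficient below $\frac12$ is PSPACE-hard for sufficiently small $\alpha$ (Theorem 3).
3. With two cost values, the problem is exactly solvable in polynomial time. With three, the ratio $1+c\alpha$ is PSPACE-hard at every level (Theorem 4).

The proofs rest on two constructions that we believe are new. One embeds an arbitrary pairwise compatibility objective in the optimal CVaR. The other gives independent subsystems an incentive to record the same long string. We make no hardness claim for bounded horizons or for subsystems of bounded size.

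*Notation.* We write $y^+:=\max\{y,0\}$, and $\mathbf 1\{\cdot\}$ is an indicator. We omit the policy and the initial state from $P$ and $E$ when they are clear.

## II. Control System Model

The system consists of $d$ fully observed subsystems with a common horizon $N$.

**Assumption 1 (Independent finite subsystems).**

1. Subsystem $i$ has a finite state space $S_i$ and a finite control space $C_i$. The joint spaces are $S=\prod_iS_i$ and $C=\prod_iC_i$.
2. The transition law is $q_t(x'|x,u)=\prod_iq_{i,t}(x_i'|x_i,u_i)$.
3. The costs are $c_t(x,u)=\max_ic_{i,t}(x_i,u_i)$ and $c_N(x)=\max_ic_{i,N}(x_i)$.
4. All costs are nonnegative, and all costs and probabilities are rational.

Assumption 1 holds throughout. It is a special case of the model in [1]. We have $Y=\max_iY_i$, where $Y_i$ is the maximum cost of subsystem $i$. An algorithm receives the initial state and the tables $q_{i,t}$ and $c_{i,t}$ for all $i$ and $t$.

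The class $\Pi$ contains all randomized policies that depend on the joint history. We write $\mathcal G_t:=\sigma(X_0,U_0,\dots,X_t,U_t)$. Under every policy, the components of $X_{t+1}$ are conditionally independent given $\mathcal G_t$.

## III. Risk-Averse Safety Analysis

### A. The Computational Problem

For $\alpha\in(0,1]$ and $Y\ge0$, we have $\mathrm{CVaR}_\alpha(Y)=\min_{s\ge0}\big(s+\frac1\alpha E(Y-s)^+\big)$. Hence,

$$
\mathcal J_\alpha^*(\mathbf x)=\min_{s\ge0}\Big(s+\tfrac1\alpha V^s(\mathbf x)\Big),\qquad V^s(\mathbf x):=\min_{\pi\in\Pi}E_{\mathbf x}^\pi(Y-s)^+. \tag{2}
$$

Applied to subsystem $i$ alone, the recursion of [1, Th. 2] reads

$$
\begin{aligned}
J_{i,N}^s(x,z)&:=(\max\{c_{i,N}(x),z\}-s)^+,\\
J_{i,t}^s(x,z)&:=\min_{u\in C_i}\sum_{x'}q_{i,t}(x'|x,u)\,J_{i,t+1}^s\big(x',\max\{c_{i,t}(x,u),z\}\big),
\end{aligned} \tag{3}
$$

where $z$ is the subsystem's running maximum. The least value of $E(Y_i-s)^+$ is $V_i^s(\mathbf x_i):=J_{i,0}^s(\mathbf x_i,0)$. Evaluated along a trajectory, the iterates form a submartingale under every history-dependent policy. The same holds for the joint system, so our policy class gives the same optimal values as the class in [1].

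**Definition 1 ($\mathrm{Gap}(\alpha,\rho)$).** Fix a rational $\alpha\in(0,1]$ and $\rho\ge1$. Given a system, an initial state $\mathbf x$, and a rational $r\ge0$, answer yes if $\mathbf x\in\mathcal S_\alpha^r$ and no if $\mathbf x\notin\mathcal S_\alpha^{\rho r}$. Otherwise, either answer is allowed.

An algorithm *achieves the ratio* $\rho$ if it returns a number between $\mathcal J_\alpha^*(\mathbf x)$ and $\rho\mathcal J_\alpha^*(\mathbf x)$. Such an algorithm solves $\mathrm{Gap}(\alpha,\rho)$.

### B. Probabilistic Specifications

**Lemma 1 (Product rule).** Let $A_i$ be an event that depends only on the trajectory of subsystem $i$. Let $\rho_i$ be its largest probability when that subsystem is controlled alone. Then $\max_{\pi\in\Pi}P^\pi(\bigcap_iA_i)=\prod_i\rho_i$. The same holds from any history at any time $t$, also when the controls at time $t$ are prescribed.

*Proof.* Let $\rho_{i,t}$ be the largest conditional probability of $A_i$, given the history of subsystem $i$ at time $t$. For every control, $E[\rho_{i,t+1}|\mathcal G_t]\le\rho_{i,t}$. By conditional independence, $\prod_i\rho_{i,t}$ is a supermartingale. It is a martingale if each subsystem uses its own optimal policy. Prescribing a control amounts to making a control set a singleton. ∎

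In particular, if all costs lie in $\{0,1\}$, then $\mathcal J_\alpha^*=\min\{1,(1-\prod_i\rho_i)/\alpha\}$ with $A_i=\{Y_i=0\}$. By translation and scaling, problems with two cost values are exactly solvable in polynomial time.

## IV. Approximation of Risk-Averse Safe Sets using Subsystem Dynamic Programs

We define

$$
\hat{\mathcal J}_\alpha(\mathbf x):=\min_{s\ge0}\Big(s+\tfrac1\alpha\sum_iV_i^s(\mathbf x_i)\Big). \tag{4}
$$

**Theorem 1 (The ratio $1+\alpha$).** Let Assumption 1 hold, and let $\alpha\in(0,1]$. Then

$$
\mathcal J_\alpha^*\le\hat{\mathcal J}_\alpha\le\mathcal J^*_{\alpha/(1+\alpha)}\le(1+\alpha)\mathcal J_\alpha^*.
$$

For rational $\alpha$, the value $\hat{\mathcal J}_\alpha(\mathbf x)$ is computable in polynomial time.

*Proof.* Between consecutive cost values, $V_i^s$ is a minimum of affine functions of $s$, and hence concave. Thus, (4) is minimized at zero or at a cost value, and (3) gives a polynomial-time algorithm.

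The first inequality follows from $(Y-s)^+\le\sum_i(Y_i-s)^+$, and the third follows from (2). For the second, put $r:=\hat{\mathcal J}_\alpha(\mathbf x)$. By (2), it suffices to show that

$$
V^s(\mathbf x)\ge\tfrac{\alpha}{1+\alpha}(r-s),\qquad 0\le s<r. \tag{5}
$$

Fix such an $s$. For an augmented subsystem state $\chi=(x,z)$ and $y\ge0$, define

$$
\psi_{i,t}(\chi,y):=\max\Big\{\int_0^1J_{i,t}^{s+y/v}(\chi)\,\mathrm dv,\;J_{i,t}^s(\chi)-y\Big\}.
$$

The map $y\mapsto J_{i,t}^{s+y}(\chi)$ is continuous, nonincreasing, and eventually zero. It is therefore a nonnegative mixture of the steps $\mathbf 1\{y<l\}$, $l>0$. The integral transforms such a step into $(1-y/l)^+$. Consequently, $\psi_{i,t}(\chi,\cdot)$ is continuous, convex, nonincreasing, and eventually zero. The second term in the maximum ensures that its slope is at least $-1$. Hence, there is a random variable $\xi_{i,t}(\chi)\ge0$ with

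$$
E(\xi_{i,t}(\chi)-y)^+=\psi_{i,t}(\chi,y),\qquad y\ge0.
$$

At time $N$, we have $\psi_{i,N}=(Y_i-s-y)^+$, so $\xi_{i,N}=(Y_i-s)^+$.

Let $F_t(\chi_1,\dots,\chi_d):=E\max_i\xi_{i,t}(\chi_i)$, where the variables are independent. Fix any joint control, and let $\xi_i'$ have the law of $\xi_{i,t+1}$ mixed over the next augmented state of subsystem $i$. By Assumption 1, the conditional expectation of $F_{t+1}$ is $E\max_i\xi_i'$ with independent $\xi_i'$.

By (3), $E(\xi_i'-y)^+\ge E(\xi_{i,t}-y)^+$ for all $y\ge0$. Since $\max\{\xi,y\}=y+(\xi-y)^+$, replacing $\xi_{i,t}$ by $\xi_i'$, one index at a time, cannot decrease the expected maximum. Thus, $F_t$ is a submartingale under every policy, and

$$
V^s(\mathbf x)\ge F_0\ge\int_0^\infty(1-e^{-\Lambda(y)})\,\mathrm dy,\qquad\Lambda(y):=\sum_iP(\xi_{i,0}>y).
$$

By (4), $\sum_iV_i^{s'}\ge\alpha(r-s')^+$ for all $s'\ge0$. With $\Lambda_0(y):=\alpha\big(\ln\frac{r-s}{y}\big)^+$, this gives

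$$
\int_y^\infty\Lambda=\sum_i\psi_{i,0}(y)\ge\alpha\int_0^1(r-s-y/v)^+\,\mathrm dv=\int_y^\infty\Lambda_0.
$$

The function $e^{-\Lambda}$ is bounded, nonnegative, and nondecreasing, so these tail inequalities imply $\int e^{-\Lambda}(\Lambda-\Lambda_0)\ge0$. By concavity,

$$
\int_0^\infty(1-e^{-\Lambda})\ge\int_0^\infty(1-e^{-\Lambda_0})+\int_0^\infty e^{-\Lambda}(\Lambda-\Lambda_0)\ge\frac{\alpha}{1+\alpha}(r-s).
$$

This proves (5). ∎

## V. Limits of Polynomial-Time Approximation

We use two published results. ETH states that 3-SAT on $k$ variables has no algorithm with running time $2^{o(k)}$.

A *complete 2-CSP* has $d$ variables over a finite alphabet and one constraint, given as a table, for each pair of variables. Its value is the largest fraction of constraints that one assignment satisfies.

**Fact 1 ([11, Th. 1]).** Under ETH, no polynomial-time algorithm distinguishes complete 2-CSPs of value $1$ from those of value less than $2^{(\log d)^{3/4}}/d$.

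A *stochastic formula* is a Boolean formula in conjunctive normal form whose variables are assigned in a fixed order. Each is assigned either by a fair coin or by a player who sees the earlier values. Its value is the largest expected fraction of satisfied clauses.

**Fact 2 ([12]).** There is a rational $\epsilon_0\in(0,1)$ such that it is PSPACE-hard to distinguish stochastic formulas of value $1$ from those of value at most $1-\epsilon_0$.

### A. Embedding Pairwise Compatibility in the CVaR

**Definition 2 (Compatibility instance).** A compatibility instance consists of:

- a system satisfying Assumption 1, with zero costs and a given initial state;
- positive rational weights $w_i$ that sum to one;
- a finite label set with a symmetric, irreflexive relation $\sim$;
- a label for each terminal state of each subsystem.

If $\lambda_i$ is the terminal label of subsystem $i$, we define

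$$
\Gamma:=\sum_{i,j}w_iw_j\mathbf 1\{\lambda_i\sim\lambda_j\},\qquad\Gamma^*:=\max_{\pi\in\Pi}E^\pi\Gamma.
$$

We extend such an instance by a phase that resembles a descending auction. Fix an integer $n\ge4$ and a rational $\alpha\in(0,n^{-5}]$, and set

$$
\delta:=n^{-2},\quad p_i:=\frac{\alpha w_i}{1+\delta},\quad\mu_{i,h}:=1-(1-p_i)^h,\quad\mu:=\sum_i\mu_{i,n},\quad L:=\Big\lceil\frac{d(d+n)}{\alpha^2}\Big\rceil.
$$

Note that $\mu\le n\alpha$. Each subsystem keeps its label and starts the phase *waiting*. The phase has rounds $k=n,n-1,\dots,1$. Each round has one slot per label, in a fixed order. In round $k$, the slot of the label $\lambda$ has three time steps.

1. **Alarm.** Each waiting subsystem $i$ with $\lambda_i=\lambda$ raises an alarm with probability $p_i$. If it does, it stops waiting.
2. **Release.** Each waiting subsystem $i$ with $\lambda_i\sim\lambda$ may choose to release, after which it stops waiting. Let $h\in\{k-1,k\}$ be its number of remaining alarm steps. The release *succeeds* with probability $(1+\delta)\mu_{i,h}/k\le\alpha w_i$. The subsystem's terminal cost is $k$ after a success and $0$ otherwise.
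3. **Decision.** Each subsystem that raised an alarm in this slot chooses either to *accept* the terminal cost $k$ or to *gamble*.

In one final transition, each gambling subsystem receives the terminal cost $L$ with probability $1/L$. All other costs are zero.

Each rule depends only on the time and on the subsystem's own state and control, so Assumption 1 holds. For fixed $n$ and $\alpha$, the construction takes polynomial time.

A successful release lets an alarmed subsystem accept without increasing the maximum, which saves a gamble of mean one. The surcharge $\delta$ makes releasing unprofitable before an alarm has occurred. A useful release must therefore fall between an alarm and its decision, and this requires compatible labels.

**Lemma 2 (Embedding).** Let $\epsilon_n:=(5+\ln n)/n$. The extended system satisfies

$$
\big|\alpha\mathcal J_\alpha^*-(\mu-n\alpha^2\Gamma^*)\big|\le n\alpha^2\epsilon_n. \tag{6}
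$$

Consequently, let $0\le\omega_0<\omega_1\le1$ and $0<\gamma<\omega_1-\omega_0-2\epsilon_n$ be constants. Distinguishing $\Gamma^*\ge\omega_1$ from $\Gamma^*\le\omega_0$ reduces in polynomial time to $\mathrm{Gap}(\alpha,1+\gamma\alpha)$.

*Proof.* We prove (6) in the Appendix. For the consequence, fix a rational $\omega$ with $\omega_0+\epsilon_n+\gamma<\omega<\omega_1-\epsilon_n$, and put $r:=\mu/\alpha-n\alpha\omega\in(0,n]$. If $\Gamma^*\ge\omega_1$, then $\mathcal J_\alpha^*\le r$. If $\Gamma^*\le\omega_0$, then $\mathcal J_\alpha^*>r+n\alpha\gamma\ge(1+\gamma\alpha)r$. ∎

**Theorem 2 (First-order optimality of $1+\alpha$).** Assume ETH. For every $\epsilon\in(0,1)$, there is an $\alpha_0>0$ with the following property. For every rational $\alpha\in(0,\alpha_0]$, no polynomial-time algorithm solves $\mathrm{Gap}(\alpha,1+(1-\epsilon)\alpha)$ for systems satisfying Assumption 1.

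*Proof.* Choose $n\ge4$ with $\epsilon_n\le\epsilon/5$, and put $\alpha_0:=n^{-5}$. Consider an instance from Fact 1. Instances with a bounded number of variables can be solved by enumeration in polynomial time. We may therefore assume that $1/d$ and $2^{(\log d)^{3/4}}/d$ are at most $\epsilon/5$.

Use one subsystem of weight $1/d$ per variable. In one step, subsystem $i$ chooses a symbol $a$ and receives the label $(i,a)$. Put $(i,a)\sim(j,a')$ if $i\ne j$ and the two symbols satisfy the constraint between $i$ and $j$.

Then $\Gamma^*$ is $1-1/d$ times the value of the instance. Apply Lemma 2 with $\omega_1=1-\epsilon/5$, $\omega_0=\epsilon/5$, and $\gamma=1-\epsilon$. ∎

### B. Making Independent Subsystems Record One String

To use Fact 2, we let one subsystem assign the variables while others check the clauses. A checking subsystem can receive the assignment only through its own control, and the controller may supply false values. We therefore need a false report to leave a lasting trace in a state space of polynomial size.

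Consider a stochastic formula with $\ell$ variables. Fix integers $2\le Q_1,\dots,Q_\ell\le Q$, and put $M:=2Q^2$. The following program has a key $\kappa\in\{1,\dots,M\}$ and registers $\mathsf a,\mathsf b\in\{0,\dots,Q-1\}$. Initially, $\kappa=1$ and $\mathsf a=\mathsf b=0$. Stage $k=1,\dots,\ell$ has instructions $0,1,\dots,M$, each taking one time step.

- Instruction $0$ reads a bit $\beta_k$ and sets $\kappa:=1+\beta_k+2\mathsf a+2Q\mathsf b$.
- Instruction $\kappa$ overwrites $\mathsf a$ with an input from $\{0,\dots,Q_k-1\}$.
- Instruction $M+1-\kappa$ overwrites $\mathsf b$ with an input from the same set.

The other instructions do nothing. Since $M$ is even, the two overwrites occur at different times. Also, the key determines the triple from which it was computed.

The *leader* runs this program with uniformly random register inputs. Its bit $\beta_k$ is a fair coin or a control, as the formula prescribes. A *follower* runs its own copy one time step later, and its control supplies all of its inputs. The leader idles in the last step, and the followers idle in the first.

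These subsystems satisfy Assumption 1. The controller can copy every input of the leader to the followers, because that input is visible one step later. We call this *honest* control.

**Lemma 3 (Persistence of a false report).** Fix a follower and any $\pi\in\Pi$. Let $\mathcal F$ be the event that its bit string differs from the leader's. Let $\mathcal D$ be the event that its final pair of registers differs from the leader's. Then

$$
P(\mathcal F\cap\mathcal D)\ge P(\mathcal F)\prod_{k=1}^\ell(1-1/Q_k).
$$

*Proof.* Suppose that the leader executes instruction $0$ of stage $k$ in the transition from time $\tau_k$. Let $\kappa$ and $\hat\kappa$ be the keys of the leader and the follower in this stage. Both are $\mathcal G_{\tau_k+1}$-measurable. Put $\mathcal D_k:=\{\hat\kappa\ne\kappa\}$ and $\mathcal D_{\ell+1}:=\mathcal D$.

If $\hat\kappa<\kappa$, the follower's new $\mathsf a$ is fixed by its control at time $\tau_k+\hat\kappa+1\le\tau_k+\kappa$. The leader's new $\mathsf a$ is uniform given $\mathcal G_{\tau_k+\kappa}$. The two agree with conditional probability $1/Q_k$.

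If $\hat\kappa>\kappa$, the same argument applies to $\mathsf b$, whose instructions are ordered in reverse. Different registers produce different keys in the next stage. Therefore,

$$
P(\mathcal D_{k+1}\mid\mathcal G_{\tau_k+1})\ge1-1/Q_k\quad\text{on }\mathcal D_k. \tag{7}
$$

The event that the bits first differ in stage $k$ belongs to $\mathcal G_{\tau_k+1}$ and is contained in $\mathcal D_k$. Apply (7) successively from that stage, and sum over $k$. ∎

Each random bit of the leader is fair given the entire past. Thus, the formula's optimal continuation value is a supermartingale under every policy. The expected fraction of clauses satisfied by the leader's bits is therefore at most the value of the formula.

**Theorem 3 (PSPACE-hardness).** For every $\epsilon\in(0,\frac12)$, there is an $\alpha_0>0$ with the following property. For every rational $\alpha\in(0,\alpha_0]$, the problem $\mathrm{Gap}(\alpha,1+(\frac12-\epsilon)\alpha)$ is PSPACE-hard for systems satisfying Assumption 1.

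*Proof.* Choose $n\ge4$ with $\epsilon_n\le\epsilon/4$, and put $\alpha_0:=n^{-5}$. Choose a constant $\nu$ with $(1-\epsilon_0)^\nu\le\epsilon/4$.

Given a formula from Fact 2, let the leader assign $\nu$ disjoint copies in sequence. A *test* selects one clause from each copy, and it passes if all selected clauses hold. The fraction of tests passed is the product of the $\nu$ fractions of satisfied clauses. In the yes case, it can be made one. In the no case, conditioning on earlier copies shows that its expectation is at most $\epsilon/4$.

Let $m$ be the number of tests and $\ell$ the total number of variables. Take $Q_k=Q=\lceil4\ell/\epsilon\rceil$. Use one follower per test, with $\nu$ additional bits that record which of its clauses its own string has satisfied. All sizes are polynomial.

Give the leader the weight $\frac12$ and each follower the weight $\frac1{2m}$. A label records a subsystem's role, its final registers and, for a follower, its test result. Two labels are compatible exactly when one belongs to the leader, the other belongs to a follower whose test passed, and their registers agree. Thus, $\Gamma$ is half the fraction of followers compatible with the leader.

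In the yes case, honest control gives $\Gamma^*=\frac12$. In general, a follower is compatible only if the leader's string passes its test or $\mathcal F\setminus\mathcal D$ occurs. By Lemma 3, $P(\mathcal F\setminus\mathcal D)\le\ell/Q\le\epsilon/4$. Hence, $\Gamma^*\le\epsilon/4$ in the no case. Apply Lemma 2 with $\omega_1=\frac12$, $\omega_0=\epsilon/4$, and $\gamma=\frac12-\epsilon$. ∎

### C. Three Cost Values

**Theorem 4 (Three values suffice).** There is a universal $c>0$ such that, for every rational $\alpha\in(0,1]$, the problem $\mathrm{Gap}(\alpha,1+c\alpha)$ is PSPACE-hard for systems satisfying Assumption 1 with zero stage costs and terminal costs in $\{0,1,2\}$.

*Proof.* Take a formula from Fact 2 with $\ell$ variables and $m$ clauses. Use a leader and one follower per clause, with $Q=Q_1=\dots=Q_{\ell-1}=2\ell$ and $Q_\ell=2$. The product in Lemma 3 is at least $\frac14$.

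Let $\zeta:=(2\mathsf a+\mathsf b)/3$ for the leader's final registers. Under every policy, $\zeta$ is uniform on $\{0,\frac13,\frac23,1\}$. Define $\zeta_j$ likewise for follower $j$. This follower also records the indicator $\phi_j$ that its own string violates clause $j$. Put

$$
H_j:=\phi_j+36(\zeta_j-\zeta)^2,\qquad H:=\frac1m\sum_jH_j.
$$

Different final registers imply $(\zeta_j-\zeta)^2\ge\frac19$. By Lemma 3, the leader's string violates clause $j$ with probability at most $E\phi_j+4P(\zeta_j\ne\zeta)\le EH_j$. Thus, $EH\ge\epsilon_0$ under every policy in the no case. In the yes case, honest control can achieve $H=0$.

Set $\theta:=\alpha/2$ and $\eta:=\epsilon_0\theta/1008$, and add one transition that draws the terminal costs. The leader's cost is $1$ with probability $\theta\zeta$ and $0$ otherwise. Follower $j$ has cost at least $1$ with probability $a_j$, and cost $2$ with probability $b_j$, where

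$$
a_j:=\frac\eta m(2+\zeta_j),\qquad b_j:=\frac\eta m\Big(1-\zeta_j+\frac\theta2\zeta_j^2+\frac\theta{72}\phi_j\Big).
$$

These probabilities depend only on the follower's own state, and $0\le b_j\le2\eta/m\le a_j\le3\eta/m$. Since $P(Y>0)\le\theta+3\eta\le\alpha$, every policy has $\alpha\,\mathrm{CVaR}_\alpha(Y)=EY$.

Given the state before the last transition, the expectation of $Y$ is

$$
\theta\zeta+(1-\theta\zeta)\Big(1-\prod_j(1-a_j)\Big)+\Big(1-\prod_j(1-b_j)\Big).
$$

By the Bonferroni inequalities, this lies between $\Psi-7\eta^2$ and $\Psi$, where

$$
\Psi:=\theta\zeta+(1-\theta\zeta)\sum_ja_j+\sum_jb_j=\theta\zeta+\eta\Big(3-2\theta\zeta-\frac\theta2\zeta^2\Big)+\frac{\eta\theta}{72}H.
$$

Define $r$ by $\alpha r:=\theta/2+\eta(3-43\theta/36)\le\theta$. Then $E\Psi=\alpha r+\frac{\eta\theta}{72}EH$. In the yes case, $\mathcal J_\alpha^*\le r$. In the no case,

$$
\alpha\mathcal J_\alpha^*\ge\alpha r+\frac{\eta\theta\epsilon_0}{72}-7\eta^2=\alpha r+\frac{\eta\theta\epsilon_0}{144}\ge\alpha r\Big(1+\frac{\eta\epsilon_0}{144}\Big).
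$$

The theorem follows with $c:=10^{-6}\epsilon_0^2$. ∎

## VI. Conclusions

For finite independent subsystems, probabilistic safety decomposes exactly, whereas risk-averse safety is PSPACE-hard to approximate as soon as there are three cost values. Under ETH, the best polynomial-time ratio is $1+\alpha+o(\alpha)$ as $\alpha\to0$, and adding the subsystem value functions of [1] achieves it.

We have not determined the best ratio at a fixed $\alpha$, or whether coefficients between $\frac12$ and $1$ are NP-hard. The cases of bounded horizon and bounded subsystem size also remain open.

## VII. Appendix

We prove (6). Until the last paragraph, we condition on the history at the start of the added phase, so the labels and $\Gamma$ are fixed.

### A. Preliminaries

Let $I_i$ indicate that subsystem $i$ raises an alarm, and let $k_i$ be the round of that alarm. Let $R_i$ be the round of its successful release, with $R_i=0$ if there is none.

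Assign to subsystem $i$ the quantity $\mu_{i,h}$ while it waits with $h$ alarm steps remaining, $1$ after an alarm, and $R_i/(1+\delta)$ after a release. This is a martingale under every policy, by the release probability and the identity $\mu_{i,h}=p_i+(1-p_i)\mu_{i,h-1}$. Therefore,

$$
E\sum_i(I_i+R_i)=\mu+\frac{\delta}{1+\delta}\sum_iER_i. \tag{8}
$$

Fix $s\in[0,n]$. Let $\sigma\le n$ be the largest cost fixed by an acceptance or a release, with $\sigma=0$ if there is none. Let $G\le d$ be the number of gambles, and put $\bar Y:=(\sigma-s)^++G$. Before the final transition, the conditional expectation of $(Y-s)^+$ is

$$
(\sigma-s)^++\big(1-(1-1/L)^G\big)\big(L-\max\{\sigma,s\}\big).
$$

The last product lies between $G(1-G/L)(1-n/L)$ and $G$. By the choice of $L$,

$$
E\bar Y-\alpha^2\le E(Y-s)^+\le E\bar Y. \tag{9}
$$

### B. A Lower Bound for Every Policy

Define $g_i:=\min\{1,(k_i-s)^+\}$ if $I_i=1$, and $g_i:=(R_i-s)^+$ otherwise. We write $\bar Y=\sum_ig_i-\Delta$ and bound the two terms separately.

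*1) The sum.* Put $D_i:=I_i+R_i-g_i$. An alarm in round $h$ gives $D_i=\min\{h,s\}-\min\{h-1,s\}$. A release in round $k$ with $h$ alarm steps remaining gives $D_i$ the conditional expectation

$$
(1+\delta)\frac{\mu_{i,h}}k\min\{k,s\}\le\alpha w_i\frac hk\min\{k,s\}\le\alpha w_i\min\{h,s\}.
$$

Since $p_i\le\alpha w_i$, backward induction bounds the conditional expectation of $D_i$ by $\alpha w_i\min\{h,s\}$ whenever $i$ waits with $h$ alarm steps remaining. With (8), we obtain

$$
\alpha s+\sum_iEg_i\ge\mu+\frac1{n^2+1}\sum_iP(R_i>0). \tag{10}
$$

*2) The term $\Delta$.* Call a subsystem *active* once it has raised an alarm or released successfully. Let $T$ be the final number of active subsystems. From any inactive state, subsystem $i$ becomes active with probability at most $np_i+\alpha w_i\le2n\alpha w_i$.

We have $g_i\le n$ and $\bar Y\ge\max_ig_i$, and $g_i=0$ for inactive subsystems. Hence, $\Delta\le0$ if $T\le1$, and $\Delta\le nT$ always. If exactly $i$ and $j$ are active, then $\Delta\le\min\{g_i,g_j\}$, and $\Delta\le0$ if either of them gambles. By Lemma 1,

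$$
E[\Delta;\,T\ge3]\le3n\,E\binom T3\le3n\frac{(2n\alpha)^3}{6}\le\alpha^2.
$$

Let $\mathcal A$ be the event that a subsystem accepts a cost of at least $s+2$ while it is the only active subsystem. On $\mathcal A$, we have $\Delta\le-1$ if $T=1$, and $\Delta\le1$ if $T=2$. Conditioning at the time of acceptance gives $P(\mathcal A,T\ge2)\le2n\alpha P(\mathcal A)\le P(\mathcal A)/2$. Thus, $E[\Delta;\,\mathcal A,T\le2]\le0$.

It remains to consider outcomes outside $\mathcal A$ with $T=2$ and $\Delta>0$. There, neither active subsystem gambles, and both have $g_i>0$. At least one of the following cases applies.

**(a) A release succeeds no later than the other activation.** Here $\Delta\le n$. Apply Lemma 1 conditionally on $\mathcal G_t$ to two events: the release of $j$ succeeds in transition $t$, and a subsystem $i$ that is inactive at time $t$ eventually becomes active. Summing over $t$, $i$, and $j$ bounds the probability of this case by $2n\alpha\sum_jP(R_j>0)$.

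In the remaining cases, one active subsystem has raised an alarm, so $\Delta\le1$.

**(b) Both activations are alarms.** Then $\max\{k_i,k_j\}-s=\bar Y<g_i+g_j\le2$. Both rounds therefore lie in $(s,s+2)$, which contains at most two integers. By Lemma 1, the probability is at most $\sum_{i<j}4p_ip_j\le2\alpha^2$.

**(c) An alarm of $i$ is followed by a successful release of $j$ in a later slot.** Subsystem $i$ accepted while it was the only active subsystem. Since $\mathcal A$ does not occur, $k_i\in(s,s+2)$. By Lemma 1, the probability is at most $\sum_{i\ne j}2p_i\,\alpha w_j\le2\alpha^2$.

**(d) An alarm of $i$ is followed by a successful release of $j$ in the same slot.** This requires $\lambda_i\sim\lambda_j$. By Lemma 1, the probability is at most $\sum_{\lambda_i\sim\lambda_j}np_i\,\alpha w_j\le n\alpha^2\Gamma$.

Adding these bounds gives

$$
E\Delta\le n\alpha^2\Gamma+5\alpha^2+2n^2\alpha\sum_jP(R_j>0).
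$$

Since $2n^2\alpha\le2n^{-3}\le1/(n^2+1)$, the last term is absorbed by (10). With (9), we conclude that

$$
\alpha s+E(Y-s)^+\ge\mu-n\alpha^2\Gamma-6\alpha^2. \tag{11}
$$

For $s>n$, (11) also holds, because $\alpha s>n\alpha\ge\mu$.

### C. A Policy that Nearly Attains the Bound

Consider the following policy. In the slot of the first alarm, every subsystem that may release does so, and there are no other releases. An alarmed subsystem accepts if a release succeeded in its slot, and it gambles otherwise.

Take $s=0$, and let $\mathcal C$ be the event that some release succeeds. Then $\bar Y\le\sum_i(I_i+R_i)-\mathbf 1\{\mathcal C\}$. An alarm occurs with probability at most $n\alpha$, so $\sum_iER_i\le n^2\alpha^2$. By (8) and (9),

$$
EY\le\mu+\alpha^2-P(\mathcal C).
$$

The probability that the first alarm is raised by $i$ alone, in round $k$, is at least $p_i\prod_j(1-p_j)^n\ge p_i(1-n\alpha)$. Given this event, each $j$ with $\lambda_j\sim\lambda_i$ releases and succeeds independently, with probability at least

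$$
(1+\delta)\frac{\mu_{j,k-1}}k\ge\alpha w_j(1-n\alpha)\frac{k-1}k.
$$

The success probabilities sum to at most $\alpha$, so the probability of at least one success is at least $1-\alpha$ times their sum. Therefore,

$$
P(\mathcal C)\ge\frac{(1-n\alpha)^3}{1+\delta}\,\alpha^2\Gamma\sum_{k=1}^n\frac{k-1}k\ge\alpha^2(n\Gamma-2-\ln n).
$$

The last step uses $(1-n\alpha)^3/(1+\delta)\ge1-1/n$, $\sum_{k\le n}1/k\le1+\ln n$, and $\Gamma\le1$. It follows that

$$
EY\le\mu-n\alpha^2\Gamma+(3+\ln n)\alpha^2. \tag{12}
$$

Finally, we remove the conditioning. Averaging (11) and using (2) gives $\alpha\mathcal J_\alpha^*\ge\mu-n\alpha^2\Gamma^*-6\alpha^2$. For the reverse bound, use a policy that attains $\Gamma^*$, continue with the policy above, and take $s=0$ in (2). Averaging (12) gives $\alpha\mathcal J_\alpha^*\le\mu-n\alpha^2\Gamma^*+(3+\ln n)\alpha^2$. Both errors are at most $(5+\ln n)\alpha^2$, which proves (6). ∎
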